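\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Dimensional scaling limits of ensemble samplers]
{Limits on the dimensional scaling of derivative-free ensemble samplers for log-concave targets}
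\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen's scaling analysis of affine invariant ensemble samplers indicates that, for Gaussian targets in $\R^d$, derivative-free moves need order $d$ density evaluations per effective sample. We show that the worst-case cost for nearly isotropic log-concave targets is $d^2$, up to logarithmic factors. Precisely, for a small constant $c$, large $d$ and $e^{-cd}\le\varepsilon\le c$, estimating the mean to Euclidean error $\varepsilon$ requires $\Omega(d^3\varepsilon^{-2}/\log^2(d/\varepsilon))$ exact evaluations, even when $cd/\varepsilon^2$ independent samples are supplied for free. A known sampler attains this bound up to logarithms. The hard potentials are piecewise linear, and the same bound holds for finding the centroid of a convex body from membership queries. It applies to every ensemble sampler, reversible or not. If each evaluation also returns $k$ directional derivatives, as in the Hamiltonian side and walk moves, then runs of polynomial size cost $\Omega(d^2/((k+\log d)\log d))$ evaluations per effective sample beyond the initial ensemble, on average over the coordinates.
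\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Affine invariant ensemble samplers \cite{GW} use the positions of many walkers to remove the effect of anisotropy. Chen \cite{Chen} introduced three such samplers and analyzed them at the stationary phase for Gaussian targets. In that analysis the derivative-free side move, like the older stretch move, needs order $d$ evaluations to cross the target. So does the Hamiltonian side move, which uses one directional derivative per step. The Hamiltonian walk move uses the whole gradient and needs order $d^{1/4}$.

It is natural to ask how much a better design could gain. One might adapt the move length, as suggested in \cite[Section 6]{Chen}, enlarge the ensemble, give up reversibility, or fit a surrogate to all the density values that the walkers have seen. Gaussian targets cannot settle this question. A quadratic potential is determined by $O(d^2)$ values, and after those have been collected every further sample is free. A lower bound for all designs needs targets that stay hard after preconditioning, after burn-in, and throughout a long run.

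We construct such targets. They are log-concave and nearly isotropic, and their mode is known. On this class no derivative-free design of polynomial size can even retain the Gaussian scaling.

\subsection{This work}
\subsubsection{Derivative-free samplers}
With independent samples, order $d/\varepsilon^2$ of them estimate the mean of an isotropic distribution to Euclidean error $\varepsilon$. Suppose that an algorithm is handed a small constant fraction of that number and must make up the rest by evaluating the density. Theorem \ref{thm:main} shows that, for $e^{-cd}\le\varepsilon\le c$ and in the worst case over our class, it needs
\[
\Omega\left(\frac{d}{\varepsilon^2}\cdot\frac{d^2}{\log^2(d/\varepsilon)}\right)
\]
evaluations. The algorithm may use unlimited memory and exact arithmetic, and it need not produce any samples. The bound is sharp up to logarithms (Proposition \ref{prop:upper}). For ensemble samplers, it gives a cost of nearly $d^2$ per effective sample, in which the number of walkers and the length of the run appear only through their logarithms (Corollary \ref{cor:ensemble}).

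\subsubsection{Samplers with directional derivatives}
The Hamiltonian moves of \cite{Chen} read the gradient only through $B^T\nabla V$, where $B$ is built from complementary walkers. If $B$ has rank $k$, our bound on the cost per effective sample is $d^2/(k+1)$, up to logarithms. Thus nearly $d^2$ real numbers must be read from the potential for each effective sample, however they are grouped into evaluations.

These are worst-case statements about piecewise linear potentials. They concern the whole mean vector, or equivalently an average coordinate. For an affine invariant sampler they also hold for the single observable $x_1$ used in the Gaussian experiments of \cite{Chen}.

\subsection{Related work on query lower bounds}
The dependence of particular ensemble moves on the number of walkers is studied for Gaussian targets in \cite{ASK}. Lower bounds for all algorithms have mostly concerned tasks that are performed once. With gradient queries, hard Gaussian instances for producing one sample are given in \cite{Chewi,ZS}. With membership queries, Rademacher and Vempala \cite{RV} proved a nearly quadratic bound for volume, and Vempala \cite{Vem} recently proved one for producing a uniform sample. The instances in these works are Gaussians and parallelepipeds. Their difficulty lies in an unknown affine map, so they do not bound the cost per sample of a long run. Liu, Peng, Stepin and Tang \cite{LPST} obtain near-optimal oracle bounds for the closely related problem of isotropic rounding. Rounding is also paid for once, and our targets are already rounded.

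A statement about autocorrelation requires a bound that multiplies the dimension dependence by $\varepsilon^{-2}$ and survives a supply of exact samples. That is the contribution here. The closest bound of product form known to us is due to Ge, Lee and Lu \cite{GLL}, who show that normalizing constants of well-conditioned log-concave densities need $d^{1-o(1)}/\varepsilon^{2-o(1)}$ queries. Chatterji, Bartlett and Long \cite{CBL} derive sampling lower bounds from statistical estimation when the gradient oracle is noisy. Our oracle is exact, and the noise is built into the target.

The proof combines several existing ideas. Polytopes with many independent random facets go back, in a related role, to Nazarov \cite{Naz}. Comparing a random instance with a planted one by moment estimates is standard for constraint satisfaction problems \cite{AC}. The fact that naming a constraint keeps the hidden constraints conditionally independent is used in \cite{RV,Vem}. Bounding the trace of the Fisher information of a transcript and applying the van Trees inequality \cite{GL} is the method of Barnes, Han and \"Ozg\"ur \cite{BHO} for distributed estimation. The matching upper bound is a consequence of the sampler of Kook and Vempala \cite{KV}.

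\subsection{Organization}
Section \ref{sec:model} defines the targets, the queries and the efficiency criterion. Section \ref{sec:results} states the bounds. Section \ref{sec:hard} constructs the hard targets and states their three key properties, and Section \ref{sec:disc} discusses what remains open. The proofs are in Appendices \ref{app:ref}--\ref{app:upper}.

\section{Queries and Effective Samples}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Targets}
A finite list of \emph{slopes} $a_1,\dots,a_n\in\R^d$ defines
\[
V(x)=\max_{i\le n}\ip{a_i}{x},\qquad \pi_V\propto e^{-V},\qquad K_V=\{x:V(x)\le d+1\}.
\]
Assume that $K_V$ is bounded. A \emph{lifted draw} is a point $\xi=(x,\ell)\in\R^{d+1}$ with density proportional to $e^{-\ell}\one\{V(x)\le\ell\}$. Then $x\sim\pi_V$. By homogeneity, $\ell\sim\mathrm{Gamma}(d+1,1)$, and $(d+1)x/\ell$ is uniform on $K_V$ and independent of $\ell$. Consequently the mean $\mu_V$ of $\pi_V$ is the centroid of $K_V$, and
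\begin{equation}\label{eq:second}
\E_{\mathrm{Unif}(K_V)}[xx^T]=\frac{d+1}{d+2}\,\E_{\pi_V}[xx^T].
\end{equation}
Let $\cP_d$ be the class of such $V$ for which $|\mu_V|\le 0.1$ and the covariances of $\pi_V$ and $\mathrm{Unif}(K_V)$ both lie between $0.9I$ and $1.1I$.

\subsection{Queries}
A \emph{query of rank $k$} consists of a point $x$ and directions $v_1,\dots,v_k$. Its answer is
\[
V(x),\quad \ip{\nabla V(x)}{v_1},\ \dots,\ \ip{\nabla V(x)}{v_k},
\]
where $\nabla V(x)$ is the first slope in the list that attains the maximum. Rank $0$ is a density evaluation, and it also decides membership in $K_V$. An algorithm chooses each query, and its output, as a measurable function of its input samples, a random seed and the previous answers.

The stretch and side moves use rank $0$. A leapfrog step of the Hamiltonian side move uses rank $1$. A leapfrog step of the Hamiltonian walk move with a set $S$ of complementary walkers uses rank at most $\min\{|S|-1,d\}$.

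\subsection{Evaluation criterion}
An \emph{ensemble sampler} is an algorithm that, started from $N$ independent draws of the target $\pi$, produces a stationary sequence $(x^{(1)}(m),\dots,x^{(N)}(m))$ with marginal law $\pi^N$. For a run of $T$ iterations, put
\[
\hat A(f)=\frac1{NT}\sum_{m=1}^T\sum_{i=1}^N f(x^{(i)}(m)),\qquad
\tau_T(f)=\frac{NT\,\Var\hat A(f)}{\Var_\pi f}.
\]
The integrated autocorrelation time $\tau_e$ of \cite{GW,Chen} is the limit of $\tau_T$ as $T\to\infty$. The run is worth $NT/\tau_T$ independent samples. If it uses $q$ queries per walker per iteration, the \emph{cost per effective sample} is $q\tau_T$.

\section{Bounds on the Dimensional Scaling}\label{sec:results}

\subsection{Estimating the mean}
The following theorem and its corollary are proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $d_0$ with the following property. Let
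\[
d\ge d_0,\qquad 0\le k\le d,\qquad e^{-cd}\le\varepsilon\le c,\qquad N\le cd/\varepsilon^2 .
\]
Consider an algorithm that receives $N$ independent draws from $\pi_V$, or from $\mathrm{Unif}(K_V)$. Suppose that, for every $V\in\cP_d$ with at most $2(d/\varepsilon)^{400}$ slopes, it makes at most $Q$ queries of rank $k$ in expectation and returns $\hat\mu$ with $\Prob(|\hat\mu-\mu_V|\le\varepsilon)\ge2/3$. Then
\begin{equation}\label{eq:main}
Q\ \ge\ \frac{c\,d^3}{\varepsilon^2\,\log(d/\varepsilon)\,\bigl(k+\log(d/\varepsilon)\bigr)}.
\end{equation}
\end{theorem}

For example, take $k=0$ and let $\varepsilon$ be a small constant. Then locating the centroid of a nearly isotropic polytope with polynomially many facets takes $\Omega(d^3/\log^2d)$ membership queries.

\subsection{Consequences for ensemble samplers}

\begin{corollary}\label{cor:ensemble}
There is $c>0$ such that the following holds for all large $d$. Consider an ensemble sampler for the targets $\pi_V$, $V\in\cP_d$, with $N>d$ walkers. Suppose that it makes at most $q$ queries of rank $k\le d$ per walker per iteration in expectation, where $q\ge1$.
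\begin{enumerate}
\item If $\lambda=\log(qNT)\le cd$, there is $V\in\cP_d$ for which
\[
\frac1d\sum_{j=1}^d\tau_T(x_j)\ \ge\ c\min\Bigl\{T,\ \frac{d^2}{q\lambda(k+\lambda)}\Bigr\}.
\]
\item If the sampler is a reversible Markov chain and $\log N\le cd$, there is $V\in\cP_d$ for which
\[
1+\frac1d\sum_{j=1}^d\tau_e(x_j)\ \ge\ \frac{c\,d^2}{q\,(k+\log N)\log N}.
\]
\end{enumerate}
If the sampler is affine invariant, each average over $j$ can be replaced by its term $j=1$.
\end{corollary}

Part (1) does not assume reversibility, so it covers the parallel two-group updates of \cite{Chen} with any step size and any number of leapfrog steps. Table \ref{tab} compares the conclusions. For $k=0$ and $qT\ge d^2$, a worst-case cost of $O(d)$ per effective sample would require $\log(qNT)=\Omega(\sqrt d)$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & rank & Gaussian scaling \cite{Chen} & lower bound on $\cP_d$\\
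\midrule
Stretch and side moves & $0$ & $d$ & $d^2/\log^2d$\\
Hamiltonian side move & $1$ & $d$ & $d^2/\log^2d$\\
Hamiltonian walk move, subset & $k$ & --- & $d^2/((k+\log d)\log d)$\\
Hamiltonian walk move, full & $d$ & $d^{1/4}$ & $d/\log d$\\
\bottomrule
\end{tabular}
\smallskip
\caption{Order of the cost per effective sample when $q,N,T$ are polynomial in $d$ and $qT\ge d^2$. Each lower bound holds for every sampler of that rank.}
\label{tab}
\end{table}

\subsection{Sharpness}
For density evaluations, the powers of $d$ and $\varepsilon$ in \eqref{eq:main} are optimal. Appendix \ref{app:upper} deduces this from \cite{KV}.

\begin{proposition}\label{prop:upper}
Let $0<\varepsilon<1/2$, and let $\pi$ be any log-concave density with mean of norm at most $0.1$ and covariance between $0.9I$ and $1.1I$. One draw from $\pi$ and $Cd^3\varepsilon^{-2}\log^{C}(ed/\varepsilon)$ evaluations of the unnormalized density suffice to estimate the mean to error $\varepsilon$ with probability $2/3$.
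\end{proposition}

\begin{remark}\label{rem:smooth}
Suppose that values of the potential are guaranteed only up to an absolute error $\delta>0$, however small. Then the bound for $k=0$ extends to real-analytic convex potentials, with slightly relaxed constants in the class, the accuracy and the success probability. Indeed, $V_h(x)=h\log\sum_i e^{\ip{a_i}{x}/h}$ satisfies $0\le V_h-V\le h\log n$. For small $h$, the exact values of $V$ are admissible answers for $V_h$, and the law of the $N$ draws and the first two moments change arbitrarily little.
\end{remark}

\section{The Hard Targets}\label{sec:hard}

\subsection{Random slopes with a hidden center}
Put
\[
M=(d/\varepsilon)^{400},\qquad L=\log M .
\]
With $c$ small and $d_0$ large in Theorem \ref{thm:main}, we have
\begin{equation}\label{eq:range}
400\log d\le L\le d/1000 .
\end{equation}
In this section and Appendices \ref{app:ref}--\ref{app:info} we assume only \eqref{eq:range} and that $d$ is large. In particular, the constants there do not depend on the $c$ of Theorem \ref{thm:main}. The symbol $o(1)$ denotes a quantity that tends to zero as $d\to\infty$, uniformly in the other parameters.

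Given a center $\theta\in\R^d$, draw a \emph{random list} of slopes by
\begin{equation}\label{eq:list}
n\sim\mathrm{Poisson}(M),\qquad a_i=\theta+\beta z_i,\qquad z_1,\dots,z_n\ \text{independent }\cN(0,I).
\end{equation}
The scale $\beta$, fixed below, makes the target nearly isotropic and satisfies $\beta^2\asymp d/L$.

Here is the idea. Since $V(x)=\ip{\theta}{x}+\beta\max_i\ip{z_i}{x}$, the center acts as an exponential tilt, and the mean is close to $-\theta$. One exact sample therefore carries Fisher information of order one about each coordinate of $\theta$, or order $d$ in total. One evaluation sees a single projection of a single slope, blurred by noise of size $\beta$. Allowing for the selection of that slope among about $M$, it carries total information of order $L/\beta^2\asymp L^2/d$. The ratio is $d^2/L^2$. The three propositions below make this comparison rigorous for adaptive algorithms.

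\subsection{A reference family}
We first define a law that approximates a lifted draw averaged over the list. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Set
\[
s(t)=M\bar\Phi(t),\qquad \Lambda=d/20,\qquad W(t)=\bigl(e^{-s(t)/2}-e^{-\Lambda/2}\bigr)_+^2 .
\]
The probability that a point $y$ satisfies $\ip{z_i}{y}\le1$ for all $i$ is $e^{-s(1/|y|)}$, and $W$ is a $C^1$ truncation of $e^{-s}$.

Let $y\in\R^d$ have density proportional to $W(1/|y|)$, and let $u\sim\mathrm{Gamma}(d+1,1)$ be independent of $y$. Write $\E_0$ for expectation under this law, and define
\[
\beta^2=\E_0[u^2|y|^2]/d .
\]
For $|\theta|\le1$, define a probability density on points $\xi=(x,\ell)$ by
\begin{equation}\label{eq:rho}
\rho_\theta(x,\ell)=\frac1{Z_\theta}\,e^{-\ell}\,W(t),\qquad t=\frac{\ell-\ip{\theta}{x}}{\beta|x|}.
\end{equation}
Let $\E_\theta$ denote expectation under $\rho_\theta$, and put $\mu(\theta)=\E_\theta x$. At $\theta=0$ the two uses of $\E_0$ agree under the identification $(x,\ell)=(uy/\beta,u)$.

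\begin{proposition}\label{prop:ref}
We have $cd/L\le\beta^2\le Cd/L$. There is an absolute constant $r_0\in(0,1/20]$ such that, for $|\theta|,|\theta'|\le r_0$:
\begin{enumerate}
\item $0.95I\preceq\Cov_\theta(x)\preceq1.05I$, and $\E_\theta\ip{v}{x}^4\le C$ for all unit vectors $v$;
\item $\mu(0)=0$ and $0.95|\theta-\theta'|\le|\mu(\theta)-\mu(\theta')|\le1.05|\theta-\theta'|$;
\item $\E_\theta\nabla_\theta\log\rho_\theta=0$ and $\E_\theta|\nabla_\theta\log\rho_\theta|^2\le Cd$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:ref}.

\subsection{Planting the initial ensemble}
Exact samples depend on all the slopes at once. To handle this dependence, we draw the samples first and then make the slopes consistent with them. For $\xi=(x,\ell)$, let
\[
\cC(\xi)=\{a\in\R^d:\ip{a}{x}>\ell\}
\]
be the set of slopes that would exclude $\xi$. In the \emph{planted experiment}, we draw $\xi_1,\dots,\xi_N$ independently from $\rho_\theta$, draw an independent list by \eqref{eq:list}, and delete the slopes that lie in $\bigcup_j\cC(\xi_j)$.

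\begin{proposition}\label{prop:plant}
Let $|\theta|\le r_0$ and $N\le d/\varepsilon^2$. There is a set $\cG_\theta$ of lists with the following properties.
\begin{enumerate}
\item Every list in $\cG_\theta$ has at most $2M$ slopes and defines $V\in\cP_d$ with $|\mu_V-\mu(\theta)|\le\varepsilon$.
\item Two measures on $(\text{list},\xi_1,\dots,\xi_N)$ dominate a common measure of mass $1-o(1)$. The first is the law of the planted experiment after deletion. The second is obtained by restricting the law \eqref{eq:list} to $\cG_\theta$ and then taking $N$ independent lifted draws for $V$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:plant}.

\subsection{The information in adaptive queries}
Fix $n$ and a Borel set $H\subset\R^d$, which will represent the slopes that survive deletion. Let $z_1,\dots,z_n$ be independent $\cN(0,I)$ vectors. A \emph{probe} consists of vectors $v_0,\dots,v_k$. Its answer is the smallest index $i$ that maximizes $\ip{z_i}{v_0}$ subject to $z_i\in H$, together with the numbers $\ip{z_i}{v_0},\dots,\ip{z_i}{v_k}$. If no $z_i$ lies in $H$, the answer is the index $0$.

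\begin{proposition}\label{prop:info}
Suppose that $J$ probes are made, each a measurable function of the previous answers. Let $\cA$ be the $\sigma$-field generated by all the answers. Then
\[
\E\Bigl|\E\Bigl[\sum_{i=1}^nz_i\Bigm|\cA\Bigr]\Bigr|^2\le 4J\log(n+1)+2J(k+1).
\]
\end{proposition}

The proof is in Appendix \ref{app:info}. The vector $\beta^{-1}\sum_i z_i$ is the score of the list with respect to $\theta$, so this is a bound on Fisher information. It is linear in $J$ and independent of $d$, although the answers are exact real numbers.

\section{Discussions and Conclusions}\label{sec:disc}
For nearly isotropic log-concave targets and polynomial budgets, the worst-case derivative-free cost of an effective sample for the mean is $d^2$, up to logarithms. Interaction among walkers, memory and non-reversibility cannot change this exponent. A single chain already attains it, so in the worst case an ensemble gains at most logarithmic factors beyond what preconditioning provides. Our constants are far from optimized, and the bounds make no numerical prediction in moderate dimensions.

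Three questions remain. We have proved a matching upper bound only when $k$ is at most polylogarithmic. We have not treated smooth potentials with exact values, or the dependence on a Hessian bound; Remark \ref{rem:smooth} relies on a positive tolerance. Finally, an algorithm that is not affine invariant and is told a single observable in advance can concentrate its queries on that observable. The theorem does not determine the cost of that task.

\appendix
\addtocontents{toc}{\protect\setcounter{tocdepth}{1}}

\section{Proof for the Reference Family}\label{app:ref}
We prove Proposition \ref{prop:ref}. We use the standard bounds
\[
\frac{e^{-t^2/2}}{6t}\le\bar\Phi(t)\le\frac12e^{-t^2/2}\quad(t\ge1),\qquad
\Prob(\omega_1\ge r)\le e^{-dr^2/2}\quad(r\ge0),
\]
where $\omega$ is uniform on the unit sphere.

\subsection{Scales}
Put $t_1=\sqrt{2L}$ and $t_*=e^{-1/200}t_1$, and define $t_0$ by $s(t_0)=\Lambda$. Then $s(t_1)\le1/2$, while
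\begin{equation}\label{eq:tstar}
s(t_*+1)\ge\exp\bigl((1-e^{-1/100})L-C\sqrt L\bigr)\ge M^{1/200}\ge d^2 .
\end{equation}
Hence $\sqrt L\le t_*<t_0<t_1$. The function $W$ vanishes for $t\le t_0$, is at least $1/2$ for $t\ge t_1$, and satisfies $0\le e^{-s}-W\le2e^{-\Lambda/2}$ everywhere.

Let $B_*=\{|y|\le1/t_*\}$. Its volume is $e^{d/200}$ times that of $\{|y|\le1/t_1\}$. Therefore
\begin{equation}\label{eq:trunc}
\int_{B_*}(e^{-s}-W)(1/|y|)\dd y\le4e^{-d/50}\int W(1/|y|)\dd y .
\end{equation}
Under $\E_0$ we always have $|y|\le1/\sqrt L$, and the event $|y|\le1/(2t_1)$ has probability at most $2^{1-d}$. Since $\E_0u^2=(d+1)(d+2)$, this gives $\beta^2\asymp d/L$. In particular,
\begin{equation}\label{eq:ybeta}
|y|/\beta\le C/\sqrt d\qquad(y\in B_*).
\end{equation}

\subsection{Moments}
For fixed $\theta$, use the coordinates $u=\ell-\ip{\theta}{x}$ and $y=\beta x/u$ on $\{u>0\}$. Then
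\begin{equation}\label{eq:coords}
t=1/|y|,\qquad x=uy/\beta,\qquad
e^{-\ell}\dd x\dd\ell=\beta^{-d}e^{-\ip{\theta}{x}}\,u^de^{-u}\dd u\dd y .
\end{equation}
So the law of $(y,u)$ under $\rho_\theta$ is its law under $\rho_0$ tilted by $e^{-\ip{\theta}{x}}$. Moreover $Z_\theta=Z_0e^{\Psi(\theta)}$, where $\Psi(\theta)=\log\E_0e^{-\ip{\theta}{x}}$. Spherical symmetry and the choice of $\beta$ give $\E_0x=0$ and $\E_0xx^T=I$. By Jensen's inequality, $\Psi\ge0$.

For $|h|\le2$, the Gamma moment generating function and \eqref{eq:ybeta} give
\begin{equation}\label{eq:mgf}
\E_0\bigl[e^{\ip{h}{x}}\bigm||y|\bigr]
=\E_0\bigl[(1-\ip{h}{y}/\beta)^{-d-1}\bigm||y|\bigr]
\le\E e^{C\sqrt d\,|\omega_1|}\le C .
\end{equation}
Without averaging over the direction of $y$, we have the cruder bound
\begin{equation}\label{eq:crude}
\int_0^\infty(1+|x|^2)\,e^{-\ip{\theta}{x}}\,\frac{u^de^{-u}}{d!}\dd u\le e^{C\sqrt d}
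\qquad(y\in B_*,\ |\theta|\le1).
\end{equation}

By \eqref{eq:mgf} and Cauchy--Schwarz, $\E_\theta\ip{v}{x}^4\le C$ for $|\theta|\le1$ and $|v|=1$. The third derivatives of $\Psi$ along unit vectors are, up to sign, third central moments, so they are bounded by $C$ on this ball. Now $\nabla^2\Psi(\theta)=\Cov_\theta(x)$ and $\nabla^2\Psi(0)=I$. This proves (1) for a small absolute $r_0$. Part (2) follows by integrating the Hessian along a segment, since $\mu=-\nabla\Psi$.

\subsection{Fisher information}
Put $g=\nabla_\theta\log W(t)=-\dfrac{W'(t)}{W(t)}\dfrac{x}{\beta|x|}$. Since $\nabla_\theta W(t)=-x\,\partial_\ell W(t)$, integration by parts in $\ell$ gives $\E_\theta g=-\mu(\theta)=\nabla\log Z_\theta$. Thus the score is $g-\E_\theta g$. It has mean zero, and by \eqref{eq:mgf},
\[
\E_\theta|\nabla_\theta\log\rho_\theta|^2\le\beta^{-2}\,\E_\theta(W'/W)^2\le C\beta^{-2}\,\E_0(W'/W)^2 .
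\]
Under $\E_0$, the variable $t$ has density proportional to $W(t)t^{-d-1}$. On $[t_0,\infty)$ put $G=e^{-s}-e^{-\Lambda}$. Then $G(t_0)=0$, and
\[
G'=M\varphi e^{-s},\qquad (W')^2/W=M\varphi G',\qquad M\varphi G\le G' .
\]
Integrating by parts twice on $(t_0,\infty)$, we get
\begin{align*}
\int\frac{(W')^2}{W}\,t^{-d-1}\dd t
&=\int M\varphi G\,\bigl(t^{-d}+(d+1)t^{-d-2}\bigr)\dd t\\
&\le\int G'\,\bigl(t^{-d}+(d+1)t^{-d-2}\bigr)\dd t\\
&=\int G\,\Bigl(d+\frac{(d+1)(d+2)}{t^2}\Bigr)t^{-d-1}\dd t
\le\frac{Cd^2}{L}\int W\,t^{-d-1}\dd t .
\end{align*}
The last step uses $t_0^2\ge L$, $L\le d$, $G\le e^{-s}$ and \eqref{eq:trunc}. Dividing by $\beta^2\ge cd/L$ proves (3). \qed

\section{Proof for the Planted Experiment}\label{app:plant}
We prove Proposition \ref{prop:plant}. Fix $\theta$ and write $\rho=\rho_\theta$. The slopes form a Poisson process with intensity $\nu=M\cN(\theta,\beta^2I)$, and $\nu(\cC(\xi))=s(t)$ with $t$ as in \eqref{eq:rho}. Let $\cE$ be the epigraph of $V$, that is, the set of $\xi$ for which $\cC(\xi)$ contains no slope. Define
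\[
Y(\xi)=e^{\nu(\cC(\xi))}\one_{\cE}(\xi),\qquad
\Delta(\xi,\xi')=\nu\bigl(\cC(\xi)\cap\cC(\xi')\bigr).
\]
Averaging over the list gives $\E Y(\xi)=1$ and $\E[Y(\xi)Y(\xi')]=e^{\Delta(\xi,\xi')}$.

\subsection{Overlaps}
We claim that
\begin{equation}\label{eq:overlap}
\iint(e^{\Delta}-1)^2\dd\rho\dd\rho\le M^{-1/2}.
\end{equation}
Let $\xi,\xi'$ have positive density under $\rho$, and put $\omega=x/|x|$ and $\omega'=x'/|x'|$. In the variable $z=(a-\theta)/\beta$, the set $\cC(\xi)$ is $\{\ip{z}{\omega}>t\}$ with $t>t_0$. Hence $\Delta\le\Lambda$ always.

If $\ip{\omega}{\omega'}\le1/2$, then $|\omega+\omega'|^2\le3$, and
\[
\Delta\le M\,\Prob\bigl(\ip{z}{\omega+\omega'}>2t_0\bigr)\le Me^{-2t_0^2/3}
\le M\Bigl(\frac{6t_0\Lambda}{M}\Bigr)^{4/3}\le d^3M^{-1/3}\le M^{-0.3}.
\]
These pairs contribute at most $4M^{-0.6}$ to \eqref{eq:overlap}. By \eqref{eq:crude} and $\Psi\ge0$, the law of $\omega$ under $\rho$ has density at most $e^{C\sqrt d}$ relative to the uniform law. The remaining pairs therefore contribute at most $e^{2\Lambda-d/8+C\sqrt d}=e^{-d/40+C\sqrt d}\le M^{-1}$. This proves the claim.

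By Cauchy--Schwarz, it follows that every $F\in L^2(\rho)$ satisfies
\begin{equation}\label{eq:var}
\Var\Bigl(\int FY\dd\rho\Bigr)=\iint F(\xi)F(\xi')(e^\Delta-1)\dd\rho\dd\rho\le M^{-1/4}\int F^2\dd\rho .
\end{equation}

\subsection{The good lists}
Let $\Omega_*=\{\xi:t\ge t_*\}$, and define the random measure $\sigma=Z_\theta^{-1}e^{-\ell}\one_{\cE\cap\Omega_*}\dd\xi$. Since $W\le e^{-s}$, we can write $\sigma=Y\rho+\sigma'$, where
\[
\sigma'=Z_\theta^{-1}e^{-\ell}\bigl(1-W(t)e^{s(t)}\bigr)\one_{\cE\cap\Omega_*}\dd\xi\ \ge0 .
\]
By \eqref{eq:trunc}, \eqref{eq:coords}, \eqref{eq:crude} and $Z_\theta\ge Z_0$,
\begin{equation}\label{eq:rest}
\E\int(1+|x|^2)\dd\sigma'\le4e^{-d/50+C\sqrt d}\le M^{-1}.
\end{equation}
Put $\eta=M^{-1/10}$. Let $\cG_\theta$ consist of the lists for which
\begin{itemize}
\item[(a)] $n\le2M$, and $\max_i\ip{z_i}{\omega}\ge t_*$ for every unit vector $\omega$;
\item[(b)] $\int(1+|x|^2)\dd\sigma'\le\eta$;
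\item[(c)] $|\int FY\dd\rho-\int F\dd\rho|\le\eta$ for every monomial $F$ in $x$ of degree at most two.
\end{itemize}

Each condition fails with probability $o(1)$. For (a), take a $1/(2\sqrt d)$-net of the sphere with at most $(5\sqrt d)^d$ points. By \eqref{eq:tstar}, outside an event of probability
\[
M^{-1}+Me^{-d/2}+(5\sqrt d)^de^{-d^2},
\]
we have $n\le2M$, all $|z_i|\le2\sqrt d$, and $\max_i\ip{z_i}{\omega}>t_*+1$ at every net point. These imply (a). Condition (b) follows from \eqref{eq:rest} and Markov's inequality. By \eqref{eq:var}, Proposition \ref{prop:ref}(1) and Chebyshev's inequality, (c) fails with probability at most $Cd^2M^{-1/4}\eta^{-2}=Cd^2M^{-1/20}$.

For a list in $\cG_\theta$, condition (a) gives $V(x)\ge\ip{\theta}{x}+\beta t_*|x|$, and $\beta t_*\ge c\sqrt d$. Thus $K_V$ is bounded and $\cE\subset\Omega_*$ up to a null set. The law of a lifted draw is therefore $\sigma$ divided by its total mass. By (b) and (c), that mass lies in $[1-\eta,1+2\eta]$, and the first and second moments of $\pi_V$ agree entrywise with those of $\rho$ up to $C\eta$. Hence
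\[
|\mu_V-\mu(\theta)|\le C\sqrt d\,\eta=o(\varepsilon),\qquad
\|\Cov_{\pi_V}(x)-\Cov_\theta(x)\|_{\mathrm{op}}\le Cd\eta=o(1).
\]
Together with Proposition \ref{prop:ref} and \eqref{eq:second}, this proves part (1).

\subsection{Comparison of the two experiments}
We take densities relative to the product of the law \eqref{eq:list} and $\rho^{\otimes N}$. Put $D=\sum_{j<l}\Delta(\xi_j,\xi_l)$. By Poisson thinning and the Bonferroni inequality, the planted law has density
\[
\exp\Bigl(\nu\Bigl(\bigcup_j\cC(\xi_j)\Bigr)\Bigr)\prod_j\one_\cE(\xi_j)\ \ge\ e^{-D}\prod_jY(\xi_j).
\]
Since $\sigma\ge Y\rho$, the second measure dominates the one with density $\one_{\cG_\theta}(1+2\eta)^{-N}\prod_jY(\xi_j)$. So both dominate the measure with density
\[
\one_{\cG_\theta}\,(1+2\eta)^{-N}e^{-D}\prod_jY(\xi_j).
\]
Use $e^{-D}\ge1-D$, and (c) with $F=1$. The mass of this measure is at least
\[
(1+2\eta)^{-N}\Bigl[\Prob(\cG_\theta)(1-\eta)^N-N^2(1+\eta)^N\iint\Delta e^\Delta\dd\rho\dd\rho\Bigr].
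\]
Since $\Delta e^\Delta\le(e^\Delta-1)+(e^\Delta-1)^2$, the double integral is at most $2M^{-1/4}$ by \eqref{eq:overlap}. Finally $N\le d/\varepsilon^2\le M^{1/200}$, so $N\eta=o(1)$ and $N^2M^{-1/4}=o(1)$. The mass is $1-o(1)$, which proves part (2). \qed

\section{Proof of the Information Bound}\label{app:info}
We prove Proposition \ref{prop:info}. Put $m_i=\E[z_i\mid\cA]$. The plan is to fix the sequence of reported indices, analyze the linear measurements that remain, and then sum over all sequences.

\subsection{Runs with prescribed indices}
Fix $\iota\in\{0,\dots,n\}^J$. In the \emph{$\iota$-run}, the $j$th probe is answered with the index $\iota_j$, whether or not it is correct, and with the true inner products of $z_{\iota_j}$ if $\iota_j\ne0$. The probing rule is extended in any measurable way to inconsistent histories. Let $\cF_\iota$ be generated by the answers of this run. Let $U_i$ be the span of the directions along which $z_i$ was measured, and let $p_i$ be the orthogonal projection of $z_i$ onto $U_i$.

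The $\iota$-run makes at most $J(k+1)$ linear measurements, each chosen from the earlier results. Orthogonalize each direction against those already used on the same vector. The measurement then either reveals nothing or reveals one new coordinate, which is conditionally standard normal. By induction, given $\cF_\iota$, the vectors $z_i-p_i$ are independent standard Gaussians on the spaces $U_i^\perp$. Moreover, $\sum_i|p_i|^2$ is the sum of the squares of the revealed coordinates. Since $\E e^{\zeta^2/4}=\sqrt2$ for $\zeta\sim\cN(0,1)$,
\begin{equation}\label{eq:chi}
\E\exp\Bigl(\frac14\sum_i|p_i|^2\Bigr)\le2^{J(k+1)/2}.
\end{equation}

\subsection{The true run}
Let $A_\iota\in\cA$ be the event that the true index sequence is $\iota$. It occurs exactly when every answer of the $\iota$-run is correct. Given $\cF_\iota$, correctness of the $j$th answer imposes a separate condition on each $z_i$:
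\begin{itemize}
\item if $\iota_j=i$, then $z_i\in H$;
\item if $\iota_j=0$, then $z_i\notin H$;
\item otherwise, either $z_i\notin H$, or $\ip{z_i}{v_0}$ is below the reported maximum, with equality allowed when $i>\iota_j$.
\end{itemize}
Thus $A_\iota=\bigcap_i\{z_i\in H_i\}$ for sets $H_i$ determined by $\cF_\iota$. With $\alpha_i=\Prob(z_i\in H_i\mid\cF_\iota)$, we have $\Prob(A_\iota\mid\cF_\iota)=\prod_i\alpha_i$.

On $A_\iota$, the true run and the $\iota$-run have the same answers. Hence, on $A_\iota$, the conditional law of $(z_i)$ given $\cA$ is the product of the Gaussian laws above, each restricted to $H_i$ and normalized. In particular, the $z_i$ are conditionally independent given $\cA$. For $i\ne l$ this gives $\E\ip{m_i}{m_l}=\E\ip{z_i}{z_l}=0$, so
\begin{equation}\label{eq:orth}
\E\Bigl|\sum_im_i\Bigr|^2=\E\sum_i|m_i|^2 .
\end{equation}

On $A_\iota$, write $m_i=p_i+b_i$ with $b_i\in U_i^\perp$. Jensen's inequality, applied to $e^{\ip{b_i}{z_i}}$ under the restricted law, gives $e^{|b_i|^2}\le e^{|b_i|^2/2}/\alpha_i$. Thus $|m_i|^2\le|p_i|^2+2\log(1/\alpha_i)$. By \eqref{eq:chi},
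\[
\E\Bigl[\one_{A_\iota}\exp\Bigl(\frac14\sum_i|m_i|^2\Bigr)\Bigr]
\le\E\Bigl[\exp\Bigl(\frac14\sum_i|p_i|^2\Bigr)\prod_i\alpha_i^{1/2}\Bigr]\le2^{J(k+1)/2}.
\]
Summing over the $(n+1)^J$ sequences and using Jensen's inequality again, we obtain
\[
\E\sum_i|m_i|^2\le4J\log(n+1)+2J(k+1)\log2 .
\]
With \eqref{eq:orth}, this completes the proof. \qed

\section{Proof of the Lower Bounds}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that an algorithm violates \eqref{eq:main}. In this proof $c$ is the constant of the theorem, which we choose last, and $C$ does not depend on it. We may give the algorithm lifted draws, since they yield both kinds of samples.

\emph{Step 1: reducing the failure probability.}
Run the algorithm $200$ times, with independent samples and seeds. Return an output that is within $2\varepsilon$ of more than half of the outputs, or $0$ if there is none. By Hoeffding's inequality, the error exceeds $3\varepsilon$ with probability at most $e^{-200/18}<1/4000$. Stop and return $0$ if more than $J=\lfloor8\cdot10^5Q\rfloor$ queries are requested. By Markov's inequality, this has probability at most $1/4000$.

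After adding dummy queries, we have an algorithm that uses $N'=200N\le d/\varepsilon^2$ lifted draws and exactly $J$ queries. On each target covered by the hypothesis, its output $\hat\mu$ has error at most $3\varepsilon$ with probability at least $1-1/2000$. On other inputs we extend it in any measurable way.

\emph{Step 2: estimating the center.}
Put $R=100\varepsilon$, which is at most $r_0$ when $c$ is small. Let $\hat\theta$ be a measurable minimizer of $|\hat\mu-\mu(\cdot)|$ on the ball of radius $R$. Fix $|\theta|\le R$ and run the algorithm in the planted experiment, answering its queries from the surviving slopes. By Proposition \ref{prop:plant}, we have $|\hat\mu-\mu(\theta)|\le4\varepsilon$ except with probability $1/2000+o(1)\le10^{-3}$. On that event $|\mu(\hat\theta)-\mu(\theta)|\le8\varepsilon$, so $|\hat\theta-\theta|\le9\varepsilon$ by Proposition \ref{prop:ref}(2). Therefore
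\begin{equation}\label{eq:riskup}
\E|\hat\theta-\theta|^2\le81\varepsilon^2+10^{-3}(2R)^2=121\varepsilon^2 .
\end{equation}

\emph{Step 3: the van Trees argument.}
Let $h=R/\sqrt d$. Draw the coordinates of $\theta$ independently with density proportional to $(1-\theta_j^2/h^2)^2$ on $[-h,h]$. Then $|\theta|\le R$. The score $S_0$ of this prior satisfies $\E|S_0|^2=10d/h^2=10^{-3}d^2/\varepsilon^2$.

Take as data the seed, the points $\xi_1,\dots,\xi_{N'}$, and the list \emph{before} deletion. The deletion and all the answers can be computed from these data without knowing $\theta$, so $\hat\theta$ is a function of the data. The joint density of $\theta$ and the data is $C^1$ in $\theta$ and vanishes on the boundary of the cube. Its score in $\theta$ is $S=S_0+S_1+S_2$, where
\[
S_1=\sum_{j=1}^{N'}\nabla_\theta\log\rho_\theta(\xi_j),\qquad S_2=\frac1\beta\sum_{i=1}^nz_i .
\]
Integration by parts in $\theta$ gives
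\begin{equation}\label{eq:ibp}
\E\ip{\hat\theta-\theta}{S}=d .
\end{equation}
By Proposition \ref{prop:ref}(3), $\E|S_1|^2\le CN'd\le Cc\,d^2/\varepsilon^2$.

Now condition on $\theta$, $n$, the seed and the $\xi_j$. The $z_i$ are still independent standard Gaussians. Put $H=\{z:\theta+\beta z\notin\bigcup_j\cC(\xi_j)\}$. Since $\ip{a_i}{v}=\ip{\theta}{v}+\beta\ip{z_i}{v}$, the answer to a query $(x,v_1,\dots,v_k)$ is determined by the answer to the probe with $v_0=x$ and the same directions. Let $\mathcal B$ be generated by the conditioning variables and the answers to these $J$ probes. Proposition \ref{prop:info} and the bound $\E\log(n+1)\le\log(M+1)$ give
\[
\E\bigl|\E[S_2\mid\mathcal B]\bigr|^2\le\frac{CJ(k+L)}{\beta^2}\le\frac{CQL(k+L)}{d}\le Cc\,\frac{d^2}{\varepsilon^2}.
\]
The last step uses the failure of \eqref{eq:main} and $L=400\log(d/\varepsilon)$.

The variables $\hat\theta-\theta$, $S_0$ and $S_1$ are $\mathcal B$-measurable. We may therefore replace $S_2$ by $\E[S_2\mid\mathcal B]$ in \eqref{eq:ibp}. Cauchy--Schwarz and \eqref{eq:riskup} then yield
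\[
d^2\le121\varepsilon^2\cdot3\,(10^{-3}+Cc)\,\frac{d^2}{\varepsilon^2}=(0.363+363\,Cc)\,d^2 .
\]
This is false when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ensemble}]
Let $c_1\le1/8$ be a constant for which Theorem \ref{thm:main} holds. Put
\[
D=\frac{d^2}{\lambda(k+\lambda)},\qquad N_*=N\max\{1,qT/D\},\qquad\varepsilon^2=c_1^2d/N_* .
\]
When $c$ is small, $D\ge1$, and so $d<N\le N_*\le e^\lambda$. For large $d$ it follows that $e^{-c_1d}\le\varepsilon\le c_1$, that $N\le c_1d/\varepsilon^2$, and that $\log(d/\varepsilon)\le2\lambda$. The right side of \eqref{eq:main} is then at least $N_*D/(4c_1)$, which exceeds the budget $qNT$.

Hence, for some $V\in\cP_d$, the vector of ensemble averages misses $\mu_V$ by more than $\varepsilon$ with probability greater than $1/3$. This vector is unbiased by stationarity, so
\[
\frac{\varepsilon^2}{3}\le\sum_{j=1}^d\Var\hat A(x_j)\le\frac{1.1}{NT}\sum_{j=1}^d\tau_T(x_j).
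\]
Since $NT/N_*=\min\{T,D/q\}$, part (1) follows.

For a reversible chain, the spectral theorem gives a probability measure $\gamma$ on $[-1,1]$, depending on the observable, such that
\[
\tau_T=\int\sum_{|m|<T}\Bigl(1-\frac{|m|}{T}\Bigr)r^{|m|}\dd\gamma(r),\qquad
\tau_e=\int\frac{1+r}{1-r}\dd\gamma(r).
\]
The sum is at most $(1+r)/(1-r)$ for $r\ge0$, and at most $1$ for $r<0$. Thus $\tau_T\le1+\tau_e$. If $q>d^2$, part (2) is trivial. Otherwise apply (1) with $T=d^2$, for which $\lambda\le5\log N$, and decrease $c$.

Finally, some coordinate is at least as slow as the average. The class $\cP_d$ is closed under permutations of the coordinates, and an affine invariant sampler commutes with them. So that coordinate can be taken to be the first.
\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
We prove Proposition \ref{prop:upper} from the following case of \cite[Theorem 1.5]{KV}. Suppose that $\pi$ is log-concave, that its covariance is at most $CI$, and that its level set of measure $1/8$ contains a unit ball. For $0<\delta<1/2$ there is a Markov kernel $P$, implemented by density evaluations, such that for every initial law $\pi_0\le2\pi$,
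\[
\|\pi_0P-\pi\|_{\mathrm{TV}}\le\delta,
\]
and the expected number of evaluations is at most $Q_0=Cd^2\log^C(ed/\delta)$. Here the failure probability of that sampler is included in $\delta$. Every upper level set of probability $p$ of an isotropic log-concave density contains a ball of radius $p/e$ \cite[Lemma 5.13]{LV}. Our targets therefore meet the hypothesis after rescaling by a constant.

Start from $X_0\sim\pi$ and apply $P$ repeatedly, $n=\lceil200d/\varepsilon^2\rceil$ times. Clip each coordinate to $[-b,b]$, where $b=8\sqrt d/\varepsilon$, and return the average of the $n$ clipped points. Stop if the number of evaluations exceeds $20nQ_0$. Take $\delta=\varepsilon^2/(2400db^2)$, so that $n\delta\le0.01$.

For the analysis, a maximal coupling gives a kernel $P_1$ with $\pi PP_1=\pi$ that moves a point of law $\pi P$ with probability at most $\delta$. The chain with kernel $P'=PP_1$ is stationary, and it can be coupled to agree with the actual chain for $n$ steps with probability at least $0.99$. Its expected cost is at most $nQ_0$, so it exceeds the budget with probability at most $0.05$.

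If $\pi_0\le2\pi$, then $\pi_0P\le2\pi P$, and hence $\|\pi_0(P')^m-\pi\|_{\mathrm{TV}}\le3\delta$ for all $m\ge1$. Take $\pi_0=(1+f)\pi$ with $|f|\le1$ and $\E_\pi f=0$. This shows that $|\E f(X_0)f(X_m)|\le6\delta$ for the stationary chain. Each clipped coordinate has variance at most $2$, and after centering it is bounded by $2b$. The total variance of the average is therefore at most
\[
d\,(2/n+24b^2\delta)\le\varepsilon^2/50 .
\]
By Chebyshev's inequality, the average is within $\varepsilon/2$ of its expectation with probability at least $0.92$. Clipping changes each coordinate of the mean by at most $\E_\pi x_j^2/b\le2/b$, so the bias has norm at most $\varepsilon/4$. The total failure probability is at most $0.01+0.05+0.08<1/3$. \qed

\end{document}
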